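# Sub-optimal Experts Identify the Reward in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) is ill-posed, and the usual remedy is to postulate how the expert errs. Poiani et al. (2024) assumed only a bound on each expert's sub-optimality, and showed that it shrinks the set of compatible rewards. We show that, for a *population* of experts, such a bound can determine the reward up to potential shaping. Suppose that candidates have unknown habits, drawn independently across states from smooth densities, and that only the $\xi$-optimal candidates are observed. If a non-negligible fraction fails this test, then polynomially many unlabelled experts identify the reward, in polynomial time for any fixed number of actions. We need no optimal expert, no ranking and no parametric model of the habits, and the pass rate may be exponentially small. For a much larger class of populations, without independence, we prove that the minimax number of experts for accuracy $\epsilon$ is $\widetilde\Theta(SA/(\beta\epsilon))$. Here $S$ and $A$ count states and actions, and $\beta$ is the fraction of experts who barely qualify.

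## 1 INTRODUCTION

*Inverse Reinforcement Learning* (IRL, Ng and Russell, 2000) asks which reward explains an observed behavior. A reward tells us what the demonstrators want, and it lets us train agents that do better than they did. Many rewards explain the same behavior, however.

There are two standard responses to this ambiguity. The first posits a model of the expert's errors, usually Boltzmann rationality. The reward is then identified up to shaping (Cao et al., 2021; Skalse et al., 2023), provided that the model is right. If the expert's biases are unrestricted, they cannot be separated from its preferences (Armstrong and Mindermann, 2018). The second response gives up on identification and estimates the whole *feasible reward set* (Metelli et al., 2021).

Poiani et al. (2024) proposed a middle route. They observe several imperfect experts, such as racing drivers, and assume only that each is within a known distance of optimal. The feasible set shrinks, but the bounds never exclude a *direction* in reward space, because every policy is nearly optimal for a small enough reward.

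The feasible set ignores how the experts are distributed. Suppose that drivers are admitted only if their lap time is close to the best one. How often they make a given mistake says little about its cost, since the mistake may simply be tempting. Yet the population ends where the total cost reaches the limit, and the orientation of this edge records how mistakes trade off against each other. This leads to three questions.

- **(Q1)** Can a bound on sub-optimality determine the reward when the experts' biases are unknown?
- **(Q2)** How many experts are needed?
- **(Q3)** Can the reward be computed efficiently?

**Contributions and Outline.** After the preliminaries (Section 2), we give nonparametric conditions for identification. We prove that independent habits satisfy them with polynomial parameters whenever the test rejects a non-negligible fraction of candidates (Section 3). We then determine the minimax number of experts up to logarithmic factors, using a rule that knows neither the dynamics nor $\xi$. We also give an efficient algorithm that reaches the same rate after a burn-in independent of $\epsilon$ (Section 4). Corollary 5 is the end-to-end statement. We close with related works (Section 5) and limitations (Section 6). All proofs are in the appendices.

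## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The constants $c,C>0$, and those hidden in $O(\cdot)$, are universal. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$.

**Markov Decision Processes.** An MDP without reward, $\mathcal M=(\mathcal S,\mathcal A,p,\gamma,\rho)$, has $S$ states, $A$ actions, transition kernel $p$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. Let $H=(1-\gamma)^{-1}$ and $d=S(A-1)\ge2$. A stationary policy $\pi$ has occupancy
$$\mu^\pi(s,a)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P(s_j=s,a_j=a),\qquad \mu^\pi(s)=\sum_a\mu^\pi(s,a).$$
We assume $\kappa:=\min_{\pi,s}\mu^\pi(s)>0$. Note that $\kappa\ge(1-\gamma)\min_s\rho(s)$.

For $r\in[0,1]^{\mathcal S\times\mathcal A}$, let $J_r(\pi)=\langle\mu^\pi,r\rangle$ and $\Delta_r(\pi)=\max_{\pi'}J_r(\pi')-J_r(\pi)$. A policy is *$\xi$-optimal* if $\Delta_r(\pi)\le\xi$, where $\xi>0$. Poiani et al. (2024) bound the gap from every start state. We measure it from $\rho$, as Lazzati et al. (2025) and Kim et al. (2026) do.

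**Rewards up to Shaping.** Fix any deterministic reference policy $\pi_0$. Every reward can be written uniquely as
$$r(s,a)=-\zeta(s,a)+V(s)-\gamma\sum_{s'}p(s'|s,a)V(s'),\qquad \zeta(s,\pi_0(s))=0.$$
Here $V$ is the value function of $\pi_0$ and $-\zeta$ is its advantage function. We regard $\zeta$ as a vector in $\mathbb R^d$. When $\pi_0$ is optimal, it is the $\zeta$ of Poiani et al. (2024). The shaping term $V$ does not affect $\Delta_r$, so no bound on sub-optimality can reveal it. We represent a policy by
$$x^\pi=(\mu^\pi(s,a))_{a\ne\pi_0(s)}\in\mathbb R^d .$$

**Lemma 1.** *Let $D=2H\sqrt d$. There is an affine map $x\mapsto\mu_x$ on $\mathbb R^d$ with $\mu^\pi=\mu_{x^\pi}$ and $\|\mu_x-\mu_{x'}\|_\infty\le D\|x-x'\|$. The map $\pi\mapsto x^\pi$ is a bijection onto the polytope $\mathcal X=\{x:\mu_x\ge0\}$, which lies in the unit ball and has diameter at most $\sqrt2$. Moreover, $J_r(\pi)=J_r(\pi_0)-\langle\zeta,x^\pi\rangle$.*

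**IRL with a Population of Sub-optimal Experts.** Assume $\zeta\ne0$, and define
$$w=\frac{\zeta}{\|\zeta\|},\qquad t=\min_{x\in\mathcal X}\langle w,x\rangle+\frac{\xi}{\|\zeta\|},\qquad y(x)=t-\langle w,x\rangle. \tag{1}$$
By Lemma 1, $\pi$ is $\xi$-optimal exactly when its *slack* $y(x^\pi)$ is non-negative. A *population* is an unknown distribution $\mathbb Q$ on $\mathcal X\cap\{y\ge0\}$. The experts $x_1,\dots,x_n$ are independent draws from $\mathbb Q$, and they carry no individual labels.

Our target is $w$, the reward up to shaping and positive scaling. If a unit vector $\hat w$ is within $\epsilon$ of $w$, then a policy optimal for $\hat w$ has gap at most $\sqrt2\,\epsilon\|\zeta\|$. If $\xi$ and $\mathcal M$ are known, then $w$ and $t$ also give the scale $\|\zeta\|$ through (1).

## 3 SUB-OPTIMAL EXPERTS AND IDENTIFIABILITY

### 3.1 Two Obstacles

**Example 1 (the feasible set is not enough).** For every $r'\in[0,1]^{\mathcal S\times\mathcal A}$ and $\xi\le1$, all policies are $\xi$-optimal for $\xi r'$. So the feasible set contains every direction, however many sub-optimal experts we observe. Adding an optimal expert removes only the directions that this expert removes on its own.

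**Example 2 (Boltzmann selection is not enough).** Let $\gamma=0$. Suppose that a candidate draws each row $\pi(\cdot|s)$ independently from an unknown density $e^{b_s}$, and is observed with probability proportional to $e^{J_r(\pi)}$. Up to constants, the observed rows are independent with log-densities
$$b_s+\rho(s)\langle\pi(\cdot|s),r(s,\cdot)\rangle .$$
Any change of $r$ can be absorbed into the $b_s$, so the data do not identify the reward.

We will see that a hard bound on sub-optimality cannot be absorbed in this way.

### 3.2 Conditions on the Population

Every population ends at the faces of $\mathcal X$, and those edges say nothing about the reward. To stay away from them, fix $\eta\in(0,1]$ and $0<\ell\le\eta/D$, and let
$$\mathcal X_j=\{x:\mu_x(s,a)\ge j\eta\ \text{ for all }s,a\},\qquad F(h)=\mathbb Q\big(x\in\mathcal X_4,\ y(x)\le h\big).$$
By Lemma 1, a step of length at most $\ell$ from $\mathcal X_{j+1}$ stays in $\mathcal X_j$.

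- **(C1) No cliffs.** For every Borel set $\mathcal B\subseteq\mathcal X_2$ and every $v$ with $\|v\|\le\ell$ and $\langle w,v\rangle\le0$, we have $\mathbb Q(\mathcal B)\le2\,\mathbb Q(\mathcal B+v)+\tau$.
- **(C2) Tightness.** $F(h)\ge\beta h/\ell$ for all $0<h\le\ell$.

Condition (C1) says that if a policy is plausible, so is every nearby policy that is at least as good, up to an exceptional mass $\tau$. Good actions need not be more frequent than bad ones. Condition (C2) says that some experts barely qualify. The learner is not told which ones.

For efficient computation we use a third condition, which implies (C1) with $\tau=0$.

- **(C3) Sharp screening.** On $\mathcal X_1$, the population has density $e^{\phi}\,\mathbb 1\{y\ge0\}$, where $\phi\in C^1(\mathcal X_1)$ and $\|\nabla\phi\|\le(\log2)/\ell$.

**Example 3 (unknown degrees of expertise).** Let the candidates have any density whose logarithm is $(\log2)/\ell$-Lipschitz on $\mathcal X_1$. Give each candidate an independent hidden tolerance $\xi_i\le\xi$, and observe it only if it is $\xi_i$-optimal. The density is then multiplied by a non-decreasing function of $y$, so (C1) holds with $\tau=0$.

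### 3.3 Independent Habits

In high dimension, $\beta$ could be exponentially small. We now rule this out for a natural class of populations.

We say that candidates have *independent $\Lambda$-regular habits* if the following hold.

- The rows $\pi(\cdot|s)$ are independent, with densities $e^{b_s}$ relative to the uniform distribution on the simplex.
- $\Lambda^{-1}\le e^{b_s}\le\Lambda$.
- Each $b_s$ is $C^2$, with first and second partial derivatives bounded by $\Lambda$.

The functions $b_s$ are otherwise arbitrary and unknown.

**Theorem 1.** *Let candidates have independent $\Lambda$-regular habits, and let $\mathbb Q$ be their law conditioned on being $\xi$-optimal. Suppose that a candidate fails this test with probability at least $\upsilon>0$. Put*
$$T=\frac{SAH\Lambda}{\kappa\,\xi\,\upsilon}.$$
*Then (C2) and (C3) hold with parameters $\eta,\ell,\beta\ge T^{-O(1)}$ that depend only on $T$.*

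The theorem needs no lower bound on the pass rate, which can be exponentially small in $d$. It does need some rejections: if every candidate passes, then $\mathbb Q$ does not depend on the reward.

## 4 LEARNING THE REWARD

### 4.1 PAC Framework

For each of the $n$ experts, the learner receives $m$ independent state-action pairs drawn from that expert's occupancy. One such pair is the last pair of a trajectory stopped with probability $1-\gamma$ at each step. Let $\hat\mu_i$ be the empirical distribution for expert $i$, and let $\hat x_i$ be its restriction to the non-reference actions.

An algorithm is *$(\epsilon,\delta)$-correct* on a class if, on every instance in the class, it returns a unit vector $\hat w$ with $\mathbb P(\|\hat w-w\|>\epsilon)\le\delta$. We measure complexity by the number of experts $n$.

Let $\mathfrak C$ be the class of instances that satisfy (C2), and (C1) with $\tau=\beta\epsilon/48$.

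### 4.2 Statistical Lower Bound

**Theorem 2.** *Fix any $\mathcal M$ as in Section 2. Suppose that $\epsilon\le c$, that $\beta\in(0,1]$ satisfies $\beta\sqrt{\log(1/(\beta\epsilon))}\le c$, that $\eta\le\kappa/(8A)$ and that $\xi\le\kappa/(2AD)$. For all sufficiently small $\ell$, every algorithm that is $(\epsilon,\delta)$-correct on $\mathfrak C$ needs*
$$n\ \ge\ c\,\frac{d+\log(1/\delta)}{\beta\epsilon\sqrt{\log(1/(\beta\epsilon))}}.$$
*This holds even if the algorithm knows $\mathcal M$ and $\xi$ and observes the policies exactly.*

### 4.3 The Tightest Feasible Reward

For a unit vector $u$, the smallest threshold that all observed experts satisfy is $\hat t(u)=\max_i\langle u,\hat x_i\rangle$. It corresponds to the largest feasible multiple of $u$. Among these extreme rewards, we select the one under which the most experts barely qualify. Define
$$N_h(u)=\#\Big\{i:\ \min_{s,a}\hat\mu_i(s,a)\ge3\eta\ \text{ and }\ \langle u,\hat x_i\rangle\ge\hat t(u)-2h\Big\}.$$

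> **Algorithm 1 (Tightest Feasible Reward).** Set $h=\epsilon\ell/6$. Return a unit vector $\hat w$ that maximizes $N_h$.

**Theorem 3.** *Let $h=\epsilon\ell/6$ and $0<f\le F(h)$, and assume (C1) with $\tau\le f/8$. Suppose that*
$$n\ge C\,\frac{d\log(2/f)+\log(1/\delta)}{f},\qquad m\ge \frac{C\log(n/\delta)}{h^2}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat w-w\|\le\epsilon$ and $|\hat t(\hat w)-t|\le2\epsilon$.*

Take $f=\beta\epsilon/6$. In the range of Theorem 2, the minimax number of experts on $\mathfrak C$ is therefore
$$\widetilde\Theta\!\left(\frac{SA+\log(1/\delta)}{\beta\,\epsilon}\right).$$
The dependence on accuracy is $1/\epsilon$, rather than $1/\epsilon^2$, because the information sits at an edge of the distribution. Theorem 3 itself does not require (C2). It applies whenever $F(h)>0$, including to the soft edges of Example 3.

### 4.4 A Polynomial-Time Algorithm

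Maximizing $N_h$ is a non-convex problem. Under sharp screening, we replace it with one eigenvector computation and one linear program. We now assume that $\mathcal M$ is known.

A *$(k,B,\alpha)$-dictionary* is a known $C^2$ map $\psi:\mathcal X_1\to\mathbb R^k$ with $\|\psi\|\le1$, whose first and second partial derivatives are bounded by $B\ge1$, and for which
$$\|\nabla\phi-\Theta\psi\|\le\alpha\ \text{ on }\mathcal X_1\quad\text{for some unknown matrix }\Theta\text{ with }\|\Theta\|\le B.$$
Fix a $C^2$ function $\omega:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\chi(x)=\prod_{s,a}\omega\big(\mu_x(s,a)/\eta\big),\qquad \Psi(x)=\big(1,\ \psi(x),\ x\otimes\psi(x)\big).$$
The cutoff $\chi$ vanishes outside $\mathcal X_1$ and equals $1$ on $\mathcal X_2$. Products with $\chi$ are extended by zero.

> **Algorithm 2 (Spectral Initialization and Linear Program).**
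>
> 1. Over the first $n_0$ experts, let $G$, $U$ and $\Sigma$ be the averages of $\nabla(\chi\Psi^\top)$, $\chi\psi\Psi^\top$ and $\chi\Psi\Psi^\top$ at the points $\hat x_i$. Set $\lambda=n_0^{-1/2}$ and $R=U^\top U+\lambda\Sigma+\lambda^2I$. Let $u_0$ be a top unit eigenvector of the $d\times d$ matrix $GR^{-1}G^\top$.
> 2. On the same experts, choose $u\in\{\pm u_0\}$ with the larger $N_{\ell/6}(u)$. Let $\mathcal K=\{x\in\mathcal X_4:\langle u,x\rangle\ge\hat t(u)-\ell/4\}$ and $W(x)=(1-100\,\mathrm{dist}(x,\mathcal K)/\ell)_+$.
> 3. Let $\bar x$ be the mean of the next $n_0$ points $\hat x_i$, weighted by $W(\hat x_i)$.
> 4. Minimize $\Phi(w')=\max_{i\le n}\langle w',\hat x_i-\bar x\rangle$ subject to $\langle w',u\rangle=1$. Return the normalized minimizer.

**Theorem 4.** *Assume (C2) and (C3). Let $\psi$ be a $(k,B,\alpha)$-dictionary with*
$$\alpha\le c\,\beta\sqrt{\frac{\ell}{d\,\iota}},\qquad\text{where }\ \iota=\log\frac{dkB}{\ell\beta\delta}. \tag{2}$$
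*There is $n_0=\mathrm{poly}(d,k,B,1/\ell,1/\beta,\log(1/\delta))$ such that Algorithm 2 is $(\epsilon,\delta)$-correct whenever*
$$n\ge2n_0+C\,\frac{d\log(2/(\beta\epsilon))+\log(1/\delta)}{\beta\epsilon},\qquad m\ge \frac{n_0^{C}\log(n/\delta)}{\epsilon^2}.$$
*Given evaluations of $\psi$ and $\nabla\psi$, it runs in time polynomial in $n$ and $m$.*

Condition (2) does not involve $\epsilon$, so a fixed, misspecified dictionary recovers the reward to any accuracy. It also depends only logarithmically on the size of the dictionary. We can therefore use splines and handle nonparametric habits.

**Corollary 5.** *In the setting of Theorem 1:*

1. *Algorithm 1 is $(\epsilon,\delta)$-correct with $n=T^{O(1)}\epsilon^{-1}\log(1/(\epsilon\delta))$ experts and $m=T^{O(1)}\epsilon^{-2}\log(n/\delta)$ pairs per expert.*
2. *Algorithm 2, with an explicit spline dictionary, is $(\epsilon,\delta)$-correct with $(T\log(1/\delta))^{O(A)}$ additional experts. Its total sample size and running time are $(T\log(1/\delta))^{O(A)}\epsilon^{-O(1)}$.*

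**Technical Remark.** Under (C3), the distributional gradient of the density has two parts. The smooth part comes from the habits. The singular part lives on the hyperplane $\{y=0\}$ and is parallel to $w$. A test function orthogonal to the dictionary nearly cancels the smooth part. The difficulty is to find one that does not cancel the singular part as well. We use $1-y\langle a,\psi\rangle$. It equals $1$ on the hyperplane for every $a$, and because $y\ge0$, near-orthogonality reduces to a positive definite linear system in $a$. The dictionary need not be well conditioned.

## 5 RELATED WORKS

**Inverse Reinforcement Learning.** Identification up to shaping is known for entropy-regularized and Boltzmann experts (Cao et al., 2021; Rolland et al., 2022; Skalse et al., 2023). Schlaginhaufen and Kamgarpour (2026) prove fast rates in the regularized setting. These results fix the map from rewards to behavior. Shah et al. (2019) and Beliaev and Pedarsani (2024) fit models of the demonstrators' biases. Armstrong and Mindermann (2018) show that some normative assumption is unavoidable. Ours is the bound $\xi$ together with (C1).

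**Multiple and/or Sub-optimal Experts.** The use of sub-optimality bounds, and their description as linear constraints on $\zeta$, are due to Poiani et al. (2024). Lazzati et al. (2025) test whether a given reward is compatible with such bounds. The closest work is Kim et al. (2026), who also dispense with the optimal expert and exploit nearly tight demonstrators. They guarantee that an optimal policy is nearly optimal for every feasible reward, which does not determine the reward. Rankings (Brown et al., 2019; Castro et al., 2019) supply information that we do not use. We know of no earlier finite-sample identification of the reward from unlabelled experts with unknown nonparametric biases in a single environment.

**Truncated Statistics.** Gaussians truncated to an unknown halfspace can be learned in polynomial time (Lee et al., 2024; Liu et al., 2026). The preprint arXiv:2612.08812 uses Stein-type moment identities for parametric estimation under truncation. Lee et al. (2025) learn from positive samples given a reference distribution. Cao and Vempala (2023) recover a deleted slab from an affine image of a symmetric log-concave product distribution. In our setting, the untruncated law is an infinite-dimensional nuisance, it need not be log-concave, and the pass rate is unrestricted.

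Several of our techniques have precedents. Orthogonalizing test functions against the score is the principle of non-Gaussian component analysis (Blanchard et al., 2006). Lasserre and Putinar (2015) recover supports from moments through Stokes' theorem. Linear programming estimators for one-sided errors appear in Smith (1994). The counting argument in Theorem 2 follows Long (1995).

## 6 CONCLUSIONS

A bound on sub-optimality can identify the reward up to shaping, even when unknown biases make Boltzmann selection uninformative. We determined the number of experts required and gave an efficient algorithm for independent habits.

Several limitations remain. The experts must vary, and some of them must play every action. We did not optimize $m$ or the polynomial exponents, and the running time in Corollary 5 is exponential in $A$. Finally, Corollary 5 does not carry over unchanged to the worst-start-state criterion of Poiani et al. (2024). Under that criterion with $\gamma=0$, the rewards of a state where all actions are $\xi$-optimal leave no trace in the data. Finding the right reachability condition for that criterion is open.

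## A Proofs and Derivations of Sections 2 and 3

### A.1 Proof of Lemma 1

Occupancies are exactly the non-negative solutions of the flow equations (Puterman, 1994)
$$\sum_a\mu(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}p(s|s',a')\mu(s',a').$$
Let $P_\pi$ be the state transition matrix of $\pi$, and let $\mu_0(s)=\mu(s,\pi_0(s))$. The equations read
$$(I-\gamma P_{\pi_0}^\top)\mu_0=(1-\gamma)\rho-\sum_{s,\;a\ne\pi_0(s)}x(s,a)\big(e_s-\gamma p(\cdot|s,a)\big).$$
Thus $\mu_0$ is affine in $x$. A change $v$ in $x$ moves $\mu_0$ by at most $2H\|v\|_1\le D\|v\|$ in $\ell_1$. Since $\kappa>0$, the policy is recovered as $\pi_x(a|s)=\mu_x(s,a)/\mu_x(s)$. The bounds on $\mathcal X$ follow from $x\ge0$ and $\|x\|_1\le1$. Finally, the flow equations give $\langle\mu^\pi,r\rangle=(1-\gamma)\langle\rho,V\rangle-\langle\zeta,x^\pi\rangle$, and $x^{\pi_0}=0$. ∎

### A.2 Proof of Theorem 1

Write $\mathbb E_0$ for expectation over candidates and $Z\le1-\upsilon$ for the pass rate. Since $\xi>0$, we have $Z>0$.

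**Step 1: Change of coordinates.** Parametrize a policy by its probabilities of non-reference actions. The state occupancy is $(1-\gamma)(I-\gamma P_\pi^\top)^{-1}\rho$. Each coordinate of $\pi_x$ is a ratio of affine functions, with denominator at least $\kappa$. Hence the mutually inverse maps $\pi\mapsto x^\pi$ and $x\mapsto\pi_x$ have all partial derivatives of order at most four bounded by $T^{O(1)}$.

Let $\mathsf J(x)$ be the Jacobian matrix of $x\mapsto\pi_x$. Its inverse is the Jacobian of $\pi\mapsto x^\pi$, and $\partial\log|\det\mathsf J|=\mathrm{tr}(\mathsf J^{-1}\partial\mathsf J)$. So the derivatives of $\log|\det\mathsf J|$ of orders one to three are also bounded by $T^{O(1)}$.

The candidates' density $q_0$ on $\mathcal X$ satisfies
$$\log q_0(x)=\sum_sb_s(\pi_x(\cdot|s))+\log|\det\mathsf J(x)|+\text{const}. \tag{3}$$
Therefore $\phi=\log(q_0/Z)$ is $C^1$ on $\mathcal X$, with $\|\nabla\phi\|\le L=T^{O(1)}$.

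**Step 2: The edge has large relative mass.** Acosta and Durán (2004) prove that, for the uniform law on a convex domain of diameter $\mathsf d$,
$$\mathbb E|g-\mathbb Eg|\le\tfrac{\mathsf d}2\,\mathbb E\|\nabla g\|.$$
Let $\mathbb E_s$ average over row $s$ only, and let $\bar g$ be the uniform average over that row. The density bounds give
$$\mathbb E_s|g-\mathbb E_sg|\le2\,\mathbb E_s|g-\bar g|\le\sqrt2\Lambda^2\,\mathbb E_s\|\nabla_{\pi(\cdot|s)}g\|.$$
By independence, telescoping and Jensen's inequality, $\mathbb E_0|g-\mathbb E_0g|\le\sum_s\mathbb E_0|g-\mathbb E_sg|$. With Step 1, we obtain
$$\mathbb E_0|g-\mathbb E_0g|\le C_P\,\mathbb E_0\|\nabla_xg\|,\qquad C_P=T^{O(1)}.$$

Let $\nu$ be the integral of $q_0$ over the section $\mathcal X\cap\{y=0\}$. Since $0<Z<1$, this section meets the interior of $\mathcal X$. The integrals over parallel sections are therefore continuous at level $0$. Apply the last inequality to $g=\min\{1,y_+/h\}$ and let $h\downarrow0$. We get $2Z(1-Z)\le C_P\nu$, so
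$$\nu/Z\ge2\upsilon/C_P. \tag{4}$$

**Step 3: Half of this mass is away from the faces.** Let $\vartheta=\upsilon/(2d+4L)$. For $x'\in\mathcal X$, the contraction $x\mapsto(1-\vartheta)x+\vartheta x'$ retains at least a fraction
$$(1-\vartheta)^de^{-\sqrt2L\vartheta}\ge1-\upsilon/2$$
of the $q_0$-mass of $\mathcal X$. The same holds for any hyperplane section through $x'$.

First contract $\mathcal X$ towards the uniform policy. The image has mass greater than $Z$, so it contains a failing point $x^{(1)}$. All entries of $\mu_{x^{(1)}}$ are at least $\vartheta\kappa/A$.

The gap is affine in $x$ and at most $1$. So a mixture of $x^{(1)}$ and an optimal point, with weight at least $\xi$ on $x^{(1)}$, has gap exactly $\xi$. This mixture $x^{(2)}$ satisfies $y(x^{(2)})=0$ and $\mu_{x^{(2)}}\ge\xi\vartheta\kappa/A$.

Now contract the section $\mathcal X\cap\{y=0\}$ towards $x^{(2)}$. The image $\mathcal F$ satisfies $\int_{\mathcal F}q_0\ge\nu/2$, and $\mu_x\ge\xi\vartheta^2\kappa/A$ on $\mathcal F$.

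**Step 4: Choice of parameters.** Choose $\eta\le\xi\vartheta^2\kappa/(5A)$ and $\ell\le\min\{\eta/D,(\log2)/L\}$, both fixed negative powers of $T$. Then (C3) holds and $\mathcal F\subseteq\mathcal X_5$.

For $h\le\ell$, the prism $\mathcal F-[0,h]w$ lies in $\mathcal X_4\cap\{0\le y\le h\}$. Along each of its fibers, $q_0$ changes by a factor of at most $2$. By (4),
$$F(h)\ge\frac{h\nu}{4Z}\ge\frac{h\upsilon}{2C_P}.$$
Thus (C2) holds for every $\beta\le\ell\upsilon/(2C_P)$. ∎

## B Proofs and Derivations of Section 4

### B.1 Proof of Theorem 2

**Step 1: Instances.** Put
$$\tau=\beta\epsilon/48,\qquad\varsigma=\ell\sqrt{8\log(4/\tau)},\qquad\varpi=2\beta\varsigma/\ell .$$
By assumption, $\varpi\le1$. Let $X$ be a standard Gaussian vector conditioned on $\|X\|\le R_0$, where $R_0$ is large enough that the conditioning removes mass at most $\tau/6$. Let $x_0\in\mathcal X_8$ represent the uniform policy.

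For $w$ in the cap $\mathcal W=\{w:\|w\|=1,\ w_1\ge1/2\}$, let $\mathbb Q_w$ be the law of
$$x=\begin{cases}x_0-\varsigma\,\mathrm{sign}(\langle w,X\rangle)\,X&\text{with probability }\varpi,\\ x_0-2R_0\varsigma e_1+\varsigma X&\text{otherwise.}\end{cases}$$
In both cases $\langle w,x\rangle\le t:=\langle w,x_0\rangle$. For small $\ell$, the support lies in $\mathcal X_4$.

Set $\zeta=\xi w/(t-\min_{\mathcal X}\langle w,\cdot\rangle)$. The ball of radius $\kappa/(AD)$ around $x_0$ lies in $\mathcal X$, so $\|\zeta\|\le1/2$. Hence $r=1/2-\zeta$ is a valid reward, and it satisfies (1) with the given $\xi$.

**Step 2: The instances belong to $\mathfrak C$.** First omit the conditioning. A shift $v$ as in (C1) maps the support of each component into itself. It reduces the component's density by more than half only where $|\langle X,v\rangle|>\varsigma/2$. This event has probability at most $2e^{-\varsigma^2/(8\ell^2)}=\tau/2$. So (C1) holds with exceptional mass $\tau/2$. The conditioning changes every probability by at most $\tau/6$, which gives (C1) with $\tau$.

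The conditioning multiplies the density of $\langle w,X\rangle$ by a non-increasing function of its absolute value. It can therefore only increase the mass of a centered interval. For $h\le\ell$, this gives $F(h)\ge\varpi h/(2\varsigma)=\beta h/\ell$, which is (C2).

**Step 3: The dimension term.** Draw $w$ uniformly from $\mathcal W$. Condition on the component labels, the vectors $X_i$ and the learner's randomness, all of which are independent of $w$. The output is then a function of $n'\sim\mathrm{Bin}(n,\varpi)$ signs $\mathrm{sign}\langle w,X_i\rangle$.

Let $n^*=(d-1)/(16e\epsilon)\ge d-1$. If $n'\le n^*$, these signs form at most $2(en^*/(d-1))^{d-1}$ patterns (Cover, 1965).

Up to a common factor, a spherical cap of angle $\theta\le\pi/2$ has area between $\sin^{d-1}\theta$ and $\theta^{d-1}$. So each output is within $\epsilon$ of at most a fraction $(2\epsilon)^{d-1}$ of $\mathcal W$. The success probability is therefore at most
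$$\mathbb P(n'>n^*)+2\cdot8^{-(d-1)}\le\frac{n\varpi}{n^*}+\frac14 .$$
Correctness forces $n\ge n^*/(2\varpi)$.

**Step 4: The confidence term.** Take $w,w'\in\mathcal W$ at angle $3\epsilon$, so that $\|w-w'\|>2\epsilon$. Couple the two instances through the same labels and the same $X_i$. A given expert differs between them with probability $3\epsilon\varpi/\pi\le\epsilon\varpi$. When all experts agree, the learner errs on one of the two instances. Hence
$$2\delta\ge(1-\epsilon\varpi)^n\ge e^{-2\epsilon\varpi n}.$$
Together with Step 3, this gives $n\ge c\,(d+\log(1/\delta))/(\epsilon\varpi)$, which is the claim. ∎

### B.2 Proof of Theorem 3

We use two standard concentration results.

First, $\mathbb E\|\hat\mu_i-\mu_{x_i}\|\le m^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\delta/6$,
$$\|\hat\mu_i-\mu_{x_i}\|\le\sigma:=\frac{1+\sqrt{\log(6n/\delta)}}{\sqrt m}\quad\text{for all }i. \tag{5}$$

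Second, let $\mathbb Q_n$ be the empirical law of the $x_i$. Consider a class of sets of VC dimension $O(d)$, and let $n\ge C(d\log(2/f)+\log(1/\delta))/f$. With probability at least $1-\delta/6$, every set $\mathcal B$ in the class satisfies
$$|\mathbb Q_n(\mathcal B)-\mathbb Q(\mathcal B)|\le\tfrac12\max\{\mathbb Q(\mathcal B),f/8\} \tag{6}$$
(Li et al., 2001; Har-Peled and Sharir, 2011). We apply this to halfspaces and to their intersections with $\mathcal X_2$ and with $\mathcal X_4$.

**Lemma 2.** *Let $h\le\ell$ and $0<f\le F(h)$, and assume (C1) with $\tau\le f/8$. Suppose that (5) holds with $\sigma\le h/4$ and that (6) holds. Then, for every unit vector $u$:*

1. *if $\|u-w\|\le h/4$, then $N_h(u)\ge nf/2$;*
2. *if $N_h(u)\ge nf/2$, then $\|u-w\|\le6h/\ell$.*

*Proof.* Since $\sigma\le\eta$, every $x_i\in\mathcal X_4$ passes the test $\min\hat\mu_i\ge3\eta$. Every $x_i$ that passes it lies in $\mathcal X_2$.

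(1) By (6), at least $nf/2$ experts lie in $\mathcal X_4\cap\{y\le h\}$. Each of them has $\langle u,\hat x_i\rangle\ge t-3h/2$, while $\hat t(u)\le t+h/2$. So each is counted in $N_h(u)$.

(2) Define
$$\mathcal B=\{x\in\mathcal X_2:\langle u,x\rangle\ge\hat t(u)-2h-\sigma\},\qquad\mathcal V=\{x:\langle u,x\rangle>\hat t(u)+\sigma\}.$$
Then $\mathbb Q_n(\mathcal B)\ge f/2$ and $\mathbb Q_n(\mathcal V)=0$. By (6), $\mathbb Q(\mathcal B)\ge f/3$ and $\mathbb Q(\mathcal V)\le f/16$.

Suppose that $\|u-w\|>6h/\ell$, and let $v=\ell(u-w)/\|u-w\|$. Then $\langle w,v\rangle\le0$ and $\langle u,v\rangle=\ell\|u-w\|/2>3h$. Hence $\mathcal B+v\subseteq\mathcal V$. Condition (C1) now gives $f/3\le f/8+f/8$, a contradiction. ∎

We now prove the theorem. The choices of $n$ and $m$ give (6), and (5) with $\sigma\le h/4$. By part 1, $N_h(\hat w)\ge N_h(w)\ge nf/2$. By part 2, $\|\hat w-w\|\le6h/\ell=\epsilon$. All experts have $y\ge0$ and at least one has $y\le h$. Hence $|\hat t(\hat w)-t|\le\epsilon+h+\sigma\le2\epsilon$. ∎

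### B.3 Proof of Theorem 4

We use six events, each failing with probability at most $\delta/6$. One of them is (5). By the choice of $m$, we may assume that $\sigma/\epsilon$ is smaller than any fixed negative power of $n_0$ needed below.

By (C2), the hyperplane $\{y=0\}$ meets $\mathcal X$. So $|t|\le1$, and $y\le\sqrt2$ on $\mathcal X$.

In Steps 1–3, $\mathbb E_n$ averages over the *true* points $x_1,\dots,x_{n_0}$, and $G,U,\Sigma,R$ are built from those points. Write $\|z\|_R^2=z^\top Rz$.

**Step 1: The boundary identity.** Let $\nu_h(g)$ be the integral of $\chi ge^\phi$ over $\{y=h\}$. For $g\in C^1(\mathcal X_1)$, the function $\chi ge^\phi$ is $C^1$ with compact support. For $h\ge0$, the divergence theorem on $\{y\ge h\}$ gives
$$\mathbb E_{\mathbb Q}\big[\mathbb 1\{y\ge h\}\,(\nabla(\chi g)+\chi g\nabla\phi)\big]=\nu_h(g)\,w. \tag{7}$$
We have $\|\nabla\chi\|\le Cd/\ell$, so taking $g=1$ shows that $\nu_h(1)\le Cd/\ell$. In the other direction, (C2) gives
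$$\nu_0(1)=\lim_{h\downarrow0}h^{-1}\,\mathbb E_{\mathbb Q}\big[\chi\mathbb 1\{y\le h\}\big]\ge\beta/\ell .$$

Let $K=\mathbb E_n[\chi/(y+\lambda)]$. Its mean is
$$\int_0^{\sqrt2}\frac{\nu_h(1)}{h+\lambda}\,dh\le\frac{Cd}\ell\log\Big(1+\frac{\sqrt2}\lambda\Big).$$
Its summands lie in $[0,\sqrt{n_0}]$, so Hoeffding's inequality bounds its deviation by $\sqrt{\log(6/\delta)}$. Since $\log n_0=O(\iota)$, we obtain $K\le\bar K:=Cd\iota/\ell$.

**Step 2: $G$ is nearly of rank one.** By (7), the matrix
$$\mathcal E=G+\mathbb E_n[\chi\nabla\phi\,\Psi^\top]-w\,\nu_0(\Psi)^\top$$
is an average of independent centered matrices. Their Frobenius norms are at most $\mathrm{poly}(d,k,B,1/\ell)$. McDiarmid's inequality gives $\|\mathcal E\|\le B'\lambda$, with $B'=\mathrm{poly}(d,k,B,1/\ell,\log(1/\delta))$.

For any vector $z$, put $g=\langle z,\Psi\rangle$. Then
$$Gz-\nu_0(g)w=\mathcal Ez-\Theta Uz-\mathbb E_n[\chi g(\nabla\phi-\Theta\psi)].$$
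By Cauchy–Schwarz, the last term has norm at most $\alpha\sqrt{z^\top\Sigma z}$. Therefore
$$\|Gz-\nu_0(g)w\|\le\Gamma\|z\|_R,\qquad\Gamma:=B'+B+\alpha/\sqrt\lambda. \tag{8}$$

**Step 3: The rank-one part is large.** Define
$$Y=\mathbb E_n[\chi y\,\psi\psi^\top]\succeq0,\qquad a=(Y+\lambda I)^{-1}\mathbb E_n[\chi\psi],\qquad E=a^\top(Y+\lambda I)a .$$
By Cauchy–Schwarz and $\|\psi\|\le1$,
$$E=\mathbb E_n[\chi\langle a,\psi\rangle]\le\sqrt{K\,\mathbb E_n[\chi(y+\lambda)\langle a,\psi\rangle^2]}\le\sqrt{KE}.$$
Hence $a^\top Ya+\lambda\|a\|^2\le K$.

Take $g=1-y\langle a,\psi\rangle$. This is $\langle z,\Psi\rangle$ for $z=(1,-ta,w\otimes a)$. Since $g=1$ on $\{y=0\}$, we have $\nu_0(g)\ge\beta/\ell$. Moreover, $Uz=\mathbb E_n[\chi\psi]-Ya=\lambda a$. Thus
$$\|Uz\|^2\le\lambda K,\qquad z^\top\Sigma z=\mathbb E_n[\chi g^2]\le2+3K,\qquad\|z\|^2\le1+2K/\lambda .$$
It follows that $\|z\|_R^2\le\lambda(3+6K)\le9\lambda\bar K$, and so
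$$\frac{\nu_0(g)}{\|z\|_R}\ge\Gamma^*:=\frac{\beta}{3\ell\sqrt{\lambda\bar K}}. \tag{9}$$

**Step 4: The eigenvector.** We have
$$\frac\Gamma{\Gamma^*}=\frac{3\ell\sqrt{\bar K}}\beta\Big((B'+B)\,n_0^{-1/4}+\alpha\Big).$$
By (2), this is at most $\ell/300$ for a suitable polynomial $n_0$.

For every vector $v$,
$$v^\top GR^{-1}G^\top v=\sup_{z\ne0}\frac{\langle v,Gz\rangle^2}{\|z\|_R^2}.$$
By (8), this is at most $\Gamma^2$ for unit $v\perp w$. By (8) and (9), it is at least $(\Gamma^*-\Gamma)^2$ for $v=w$.

The matrices $G,U,\Sigma$ are bounded and Lipschitz in the data points, with polynomial constants, and $R\succeq I/n_0$. So replacing each $x_i$ by $\hat x_i$ changes $GR^{-1}G^\top$ by at most $1\le\Gamma^2$ in norm.

The computed matrix is thus positive semidefinite, its top eigenvalue is at least $(\Gamma^*)^2/2$, and its quadratic form is at most $2\Gamma^2$ on unit vectors $v\perp w$. For such $v$, this gives $|\langle v,u_0\rangle|\le2\Gamma/\Gamma^*$. Hence one of $\pm u_0$ is within $3\Gamma/\Gamma^*\le\ell/100$ of $w$.

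**Step 5: The sign and the reference point.** Condition (C3) implies (C1) with $\tau=0$. Apply Lemma 2 to the first $n_0$ experts, with $h=\ell/6$ and $f=\beta/6$. The correct sign has count at least $n_0f/2$. The wrong sign is at distance more than $1$ from $w$, so its count is smaller. Thus $\|u-w\|\le\ell/100$.

Some expert in this batch has $y\le\ell/6$, so
$$t-\ell/6-\ell/50\le\hat t(u)\le t+\ell/50 .$$
It follows that
$$\mathcal X_4\cap\{y\le\ell/6\}\subseteq\mathcal K,\qquad\{W>0\}\subseteq\mathcal X_3\cap\{y\le\ell/2\}.$$
In particular, $\mathbb E_{\mathbb Q}W\ge\beta/6$. Let $x_W=\mathbb E_{\mathbb Q}[Wx]/\mathbb E_{\mathbb Q}W$. The weight $W$ is $100/\ell$-Lipschitz and independent of the second batch. Hoeffding's inequality and (5) then give $\|\bar x-x_W\|\le\ell/100$. Hence $|y(\bar x)|\le1$.

**Step 6: A wrong solution gives an empty halfspace.** The point $\bar x$ is a convex combination of the $\hat x_i$. So $\Phi\ge0$, and the linear program attains its minimum. Let $\epsilon'=\min\{\epsilon/2,\ell/8\}$. We may assume $\sigma\le\epsilon'\ell/20$.

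Suppose that the minimizer has a component orthogonal to $w$ of norm greater than $\epsilon'$. The vector $c_*w$, with $c_*=1/\langle w,u\rangle$, is feasible. By convexity, the segment from $c_*w$ to the minimizer contains a point
$$w'=c_1w+\epsilon'v,\qquad v\perp w,\quad\|v\|=1,\qquad\Phi(w')\le\Phi(c_*w).$$
Since $\langle w',u\rangle=1$ and $|\langle v,u\rangle|\le\ell/100$, we have $|c_1-c_*|\le\epsilon'\ell/50$. In particular, $0<c_1\le2$ and $\|w'\|\le2$.

For every expert $i$,
$$c_1\big(y(\bar x)-y(x_i)\big)+\epsilon'\langle v,x_i-\bar x\rangle\le\Phi(w')+2\sigma\le c_*\,y(\bar x)+4\sigma .$$
Rearranging gives $c_1y(x_i)\ge\epsilon'\langle v,x_i-x_W\rangle-0.23\,\epsilon'\ell$. So no expert lies in the halfspace
$$\mathcal V=\big\{x:\ c_1y(x)\le\epsilon'(\langle v,x-x_W\rangle-\ell/4)\big\}.$$

**Step 7: This halfspace has large mass.** Let
$$\theta(x)=\frac{\epsilon'}{\ell}\Big(\langle v,x-x_W\rangle+\frac\ell4\Big).$$
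Then $\theta\le1$ on $\mathcal X$, and $\mathbb E_{\mathbb Q}[W\theta]=\epsilon'\,\mathbb E_{\mathbb Q}[W]/4$. On the set $\mathcal U=\{W>0,\ y\ge0,\ \theta>0\}$, define
$$x^\sharp=x+\tfrac\ell2v+(1-\theta(x))\,y(x)\,w .$$
This map translates the component of $x$ orthogonal to $w$. It multiplies $y$ by $\theta(x)$, which depends only on that component. So the map is injective, with Jacobian $\theta(x)$.

Its image lies in $\mathcal V$, because
$$0\le c_1y(x^\sharp)\le\theta(x)\,\ell=\epsilon'\big(\langle v,x^\sharp-x_W\rangle-\ell/4\big).$$
Also $\|x^\sharp-x\|\le\ell$. By (C3), the density at $x^\sharp$ is at least half the density at $x$. Therefore
$$\mathbb Q(\mathcal V)\ge\tfrac12\,\mathbb E_{\mathbb Q}[\mathbb 1_{\mathcal U}\theta]\ge\tfrac12\,\mathbb E_{\mathbb Q}[W\theta]\ge\epsilon'\beta/48 .$$

Our choice of $n$ gives (6) for all $n$ experts with $f=\epsilon'\beta/48$. When $\epsilon'=\ell/8$, the required sample size is absorbed into $n_0$. Under (6), a halfspace containing no expert has mass at most $f/16$. This contradicts Step 6.

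The minimizer's component orthogonal to $w$ therefore has norm at most $\epsilon'$. By the constraint $\langle w',u\rangle=1$, its component along $w$ is at least $0.99$. After normalization, it is within $\epsilon$ of $w$. Every step of the algorithm is linear algebra, a projection onto a polytope or a linear program, so the running time is polynomial. ∎

### B.4 Proof of Corollary 5

Part 1 follows from Theorems 1 and 3 with $f=\beta\epsilon/6$.

For part 2, we construct the dictionary. By (3),
$$\nabla\phi=\mathsf J^\top\nabla_\pi\Big(\sum_sb_s\Big)+\nabla\log|\det\mathsf J| .$$
Let $(\mathsf e_j)$ be the tensor-product cubic B-splines on a grid of mesh $\varrho$ in $\mathbb R^{A-1}$. They are non-negative, $C^2$, and sum to one. Each is supported on a cube of side $4\varrho$, and its partial derivatives of order at most two are $O(\varrho^{-2})$. At most $(C/\varrho)^{A-1}$ of them are non-zero on the simplex.

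For each of these, pick a point $z_j$ of the simplex in its support. On the simplex, every partial derivative $\partial b_s$ is within $4A\Lambda\varrho$ of $\sum_j\partial b_s(z_j)\,\mathsf e_j$.

Let $\psi$ list the coordinates of $\nabla\log|\det\mathsf J|$ and all products of an entry of $\mathsf J(x)$ with some $\mathsf e_j(\pi_x(\cdot|s))$. Divide by a common constant so that $\|\psi\|\le1$. By Step 1 of Appendix A.2, this is a dictionary with
$$k,B\le T^{O(1)}(C/\varrho)^{O(A)},\qquad\alpha\le T^{O(1)}\varrho .$$
Then $\iota=O(A\log(T/\varrho)+\log(1/\delta))$. Since $\beta,\ell\ge T^{-O(1)}$, condition (2) holds for $\varrho=(T\log(1/\delta))^{-C}$ with $C$ large enough. Theorem 4 now gives the claim. ∎
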